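# The Price of Privacy in Decentralized Bilevel Learning over Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized bilevel optimization lets a network of agents train a shared model while each agent solves an inner problem on its own data. We ask how many samples each agent needs to reach hypergradient norm $\alpha$ when all messages must be $(\varepsilon,\delta)$-differentially private. For nonconvex–strongly-convex problems, known bounds place the exponent of $1/\alpha$ between $1$ and $2$, while single-level problems can be solved with exponent $3/2$. We show that the optimal exponent is $7/4$. Our contributions are two-fold: i) On any fixed network of at least two agents, every private protocol needs $\widetilde\Omega(\sqrt d\,\varepsilon^{-1}\alpha^{-7/4})$ samples per agent, where $d$ is the outer dimension. This holds with unlimited computation and communication. ii) A new algorithm, TILT, attains this bound up to logarithmic factors for every inner dimension. Private bilevel learning over networks is therefore polynomially harder than private single-level learning.

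## 1 Introduction

Bilevel optimization has become a standard model for meta-learning, personalization and hyperparameter tuning over peer-to-peer networks. Liu et al. [1] studied the version in which each agent has its own strongly convex inner problem. They showed that gradient tracking and variance reduction give the same orders of sample and communication complexity as in single-level optimization. They closed by asking for differentially private algorithms.

The cost of privacy in this problem has remained unknown. For single-level nonconvex problems, variance reduction lowers the required data size from order $\alpha^{-2}$ to order $\alpha^{-3/2}$ [3, 4, 5]. For bilevel problems, the best published gradient method that is independent of the inner dimension needs order $\alpha^{-2}$, and Lowy and Liu [8] pose the optimal rate as an open problem. The non-private theory suggests that $\alpha^{-3/2}$ should be achievable. We show that, without a trusted server, it is not.

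Two challenges arise. First, agents may inspect their loss functions freely and exchange arbitrary messages, so oracle lower bounds do not apply. Second, a bound above $\alpha^{-3/2}$ has to use a feature that single-level problems lack. The feature we use is that the outer loss may depend nonlinearly on a high-dimensional average of the samples.

Our contributions are summarized below.

- **Lower bound.** For $m\ge2$ agents holding $n\ge1/\alpha$ samples each, every private protocol needs $n=\widetilde\Omega(\sqrt{d/m}\,\varepsilon^{-1}\alpha^{-7/4})$ (Theorem 1). This is our main result. It assumes that $d$ is at least polylogarithmic and $\delta$ is inverse-polynomially small.
- **Matching algorithm.** TILT feeds each agent's privacy noise back into its local bilevel problem as a linear perturbation. It succeeds with $n=\widetilde O(\sqrt d\,m^{-1/4}\varepsilon^{-1}\alpha^{-7/4})$ and $O(\alpha^{-2})$ network averages (Theorem 2).

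The bounds match in $\alpha$, $d$ and $\varepsilon$. They differ by a factor $m^{1/4}$ in the number of agents.

Section 2 reviews related work and Section 3 states the model. Sections 4 and 5 present the lower bound and the algorithm, and Section 6 concludes. The supporting lemmas are proved in the Appendix.

## 2 Related Work

**Table 1.** Samples per agent needed for gradient norm $\alpha$, in units of $\sqrt d/\varepsilon$, for fixed $m$ and up to logarithms.

| Result | Problem | Type | Samples |
|---|---|---|---|
| Private SPIDER [3, 5] | single-level | upper | $\alpha^{-3/2}$ |
| Noisy hypergradient descent [8] | bilevel | upper | $\alpha^{-2}$ |
| Mean-estimation bounds [3, 5] | both | lower | $\alpha^{-1}$ |
| **Theorem 1** | bilevel | lower | $\alpha^{-7/4}$ |
| **Theorem 2 (TILT)** | bilevel | upper | $\alpha^{-7/4}$ |

**1) Private Bilevel Optimization:** The standard smoothness assumptions go back to [2]. Non-private oracle complexity has been studied closely, for example in [10, 11]. Chen and Wang [9] gave a locally private decentralized algorithm. With a trusted curator, Kornowski [7] obtained bounds that depend on the inner dimension, and [8] removed that dependence. Faster rates in low dimension are given in [6, 8], but they run the exponential mechanism on the pooled data and so require the curator. Our privacy model is essentially the one without a trusted server in [5].

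**2) Lower-Bound and Privacy Techniques:** Hiding a long path in a continuous landscape is classical [12, 13], and query lower bounds have recently been obtained in fixed dimension [14]. We use the cut-and-paste inequality of Bar-Yossef et al. [15]. Our Fisher information bound is a form of the fingerprinting and score arguments in [16, 17], and Lemma 4 uses a max-information bound in the spirit of [19]. A fourth-root cost also appears in private mean estimation with unknown covariance [18], which influenced our data distribution. TILT is related to correlated-noise mechanisms [21] and to privacy amplification by iteration [22].

## 3 System Model and Problem Formulation

**1) Network Formulation:** There are $m$ agents on a connected graph. Agent $i$ holds samples $\zeta_{i1},\dots,\zeta_{in}$. The losses $f(x,y;\zeta)$ and $g(x,y;\zeta)$ on $\mathbb R^d\times\mathbb R^{d_y}$ are public, and $f_i,g_i$ denote their averages over the samples of agent $i$. The problem is

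$$
\min_x\ \ell(x)=\frac1m\sum_{i=1}^m f_i(x,y_i^*(x)),\qquad y_i^*(x)=\arg\min_y g_i(x,y). \tag{1}
$$

**Assumption 1.** For every sample $\zeta$: a) $g$ is $\mu$-strongly convex in $y$; b) $\nabla g$ and $\nabla^2g$ are $L$-Lipschitz; c) $\|\nabla_yg(x,y_i^*(x);\zeta)\|\le L$ for every $x$ and every local dataset.

**Assumption 2.** a) For every sample, $f$ and $\nabla f$ are $L$-Lipschitz; b) $\ell(0)-\inf\ell\le\Delta$.

These are the usual smoothness conditions [1, 2], together with gradient bounds of the kind used in private bilevel optimization [7, 8].

**Definition 1 (Private protocol).** A protocol has any finite number of rounds. In each round, an agent determined by the earlier messages sends a finite string. The string may depend on those messages, the agent's data and its own random coins. The output is a function of the transcript $\Pi$ of all messages. The protocol is $(\varepsilon,\delta)$-private if

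$$\Pr(\Pi\in S)\le e^\varepsilon\Pr(\Pi'\in S)+\delta$$

for all $S$, whenever $\Pi,\Pi'$ come from data that differ in one sample.

Letting every agent see every message only strengthens a lower bound. We use the standard fact that the probability of a transcript is a product of one factor per agent, each depending only on that agent's data.

**Definition 2 (Accuracy).** A protocol is $\alpha$-accurate if its output satisfies $\|\nabla\ell(\hat x)\|\le\alpha$ with probability at least $2/3$, on all data satisfying Assumption 2b.

**2) Motivating Application Examples:** In multi-agent meta-learning, $x$ is shared and $y_i$ is a personal model, which may be much larger. In the multi-agent precision-recall problem of [1], the inner solution is an average of $x$-dependent sample features. Our lower bound already holds for inner solutions of this simple form.

## 4 The Lower Bound

### 4.1 Description of the Hard Instance

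The instance hides a path of order $\alpha^{-2}$ steps, and all nearly stationary points lie at its end. The path is split between two teams of agents by additive masks. A constant fraction of the steps need a *key*, which is stored in the inner problems in a form that is expensive to release privately.

We fix constants in this order: $\lambda$ and $c_0$ from Lemma 1, then a large $R$, then small $\gamma,c_1,c_2$. The letters $c,C$ denote absolute constants, $C_R$ may depend on $R$, and each $G$ is a fresh standard Gaussian.

Let $Q=2^J$ be the largest power of two not exceeding $c_0c_1/(2\alpha)$. Put $q=\lfloor (d-1)/(2J+3)\rfloor$ and $N=2^q$. By a volume argument, the unit ball of $\mathbb R^q$ contains codewords $\mathbf c_1,\dots,\mathbf c_N$ at mutual distance at least $1/2$.

**1) The Path:** Define sequences of levels by $S_0=(0)$ and

$$S_j=(j,S_{j-1},j,S_{j-1},j,S_{j-1},j,S_{j-1},j).$$

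The entries of $S_J$ are the *nodes* $k=0,\dots,K$. A node of level $j$ has scale $s_k=2^j$. Adjacent scales differ by a factor of two, and the scales in $S_j$ sum to less than $6\cdot4^j$. The $Q^2$ nodes of level $0$ are the *leaves*. For $k<K$, let $k^+$ be the first later node whose level is at least that of $k$.

The variable $x$ consists of a clock $t\in\mathbb R$, a key register $u_*\in\mathbb R^q$ of scale $1$, and two registers in $\mathbb R^q$ for each level. Any other coordinates are unused. Successive nodes of a level use its two registers alternately. We write $u_k$ for the register of node $k$ divided by $s_k$.

Each node has an address $v_k\in[N]$, and each leaf also has a key $w_k\in[N]$. We set $v_0=v_1=1$ and draw all the others independently and uniformly. Let $W$ denote this collection.

**2) The Landscape:** Starting at $t=0$, lay out consecutive intervals $I_0,\dots,I_K$ with $|I_k|=4s_k$. Fix a smooth nondecreasing step $\chi$ that rises from $0$ to $1$ on $[0,1]$, with $\int_0^1\chi=1/2$. Let $\chi_k^{(j)}$ be its rescaling to the $j$-th quarter of $I_k$, and put $\chi_{-1}^{(4)}=1$. Define

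$$
\rho_k=\chi_k^{(3)}-\chi_{k+1}^{(1)},\qquad \eta_k=\chi_{k-1}^{(2)}-\chi_{k+1}^{(2)},\qquad b_k(t)=2\int_0^t\big(\chi_{k-1}^{(4)}-\chi_k^{(4)}\big),
$$

$$
a_k=b_k+A_k\chi_{k-1}^{(4)}-(A_k+b_k(\infty))\chi_{k^+-1}^{(4)},\qquad A_k=\sum_{l:\,l^+=k}(A_l+b_l(\infty)).
$$

The last term of $a_K$ is omitted. Thus node $k$ digs a valley of depth $a_k$ and later hands that depth to node $k^+$.

Fix the following smooth functions on $[0,\infty)$:

- $\beta$ equals $1$ on $[0,\frac1{20}]$, equals $0$ on $[\frac1{10},\infty)$, and has $\beta'<0$ in between.
- $\psi$ is nonincreasing, equals $1$ on $[0,2]$, and equals $0$ on $[3,\infty)$.
- $\Upsilon$ is nondecreasing, equals $0$ on $[0,1]$, and has slope $1$ on $[2,\infty)$.

Put $B_0=\tilde B_0=1$. For $k\ge1$, put $B_k=\beta(\|u_k-\mathbf c_{v_k}\|)$ and $\tilde B_k=\beta(\|u_k-\mathbf c_{v_k}\|/2)$. If $k$ is a leaf, multiply both by $\beta(\|u_*-\mathbf c_{w_k}\|)$. The *pointer*

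$$\Theta(u,\mathbf c)=\psi(\|u\|)\big(8-\tfrac12\|u\|^2+\langle u,\mathbf c\rangle\big)$$

is nonnegative and is largest at $u=\mathbf c$. The landscape is

$$
\begin{aligned}
F_W={}&t+\sum_{\text{registers}}s\,\Upsilon(\|u\|)-\sum_ka_kB_k-\lambda\sum_{\text{leaves}}\eta_k\Theta(u_*,\mathbf c_{w_k})\\
&-\lambda\sum_{k<K}s_k\rho_k\Big[\tilde B_k\Theta(u_{k+1},\mathbf c_{v_{k+1}})+\tilde B_{k+1}\Theta(u_k,\mathbf c_{v_k})\Big].
\end{aligned}\tag{2}
$$

In the first sum, $s$ is the scale of the register and $u$ is the register divided by $s$.

A *location* of node $k\ge1$ is a possible value of $v_k$, or of $(v_k,w_k)$ if $k$ is a leaf. A *table* $U$ has one entry in $\mathbb R^{2q+1}$ for each such node and location. The terms of (2) that contain $B_k$ or $\tilde B_k$ are linear in

$$h_k=(1,\mathbf c_{v_{k-1}},\mathbf c_{v_{k+1}}),\qquad \mathbf c_{v_{K+1}}:=0.$$

Write these terms at every location, with $h_k$ replaced by the table entry there. Their sum $\mathcal T_U(x)$ is linear in $U$. Let $h$ be the table with $h_k$ at the true location of each node and zeros elsewhere. Then

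$$
F_W=F_{\rm pub}+\mathcal T_h+\sum_{\text{leaves}}\langle\phi_k,\mathbf c_{w_k}\rangle,\qquad \phi_k=-\lambda\eta_k\psi(\|u_*\|)u_*, \tag{3}
$$

where $F_{\rm pub}$ does not depend on $W$.

**3) The Losses:** Split the leaves into $Q$ *blocks* of $Q$ consecutive leaves. Let $\mathcal J_b$ be the smallest interval containing the supports of the $\eta_k$ in block $b$. Distinct blocks of equal parity have intervals at least $4Q$ apart.

The keys of a block are encoded in a string from

$$\mathcal Z=\{z\in\mathbb Z^{Qq}:\|z\|\le4R^2\sqrt{Qq}\}.$$

Let $H$ be an orthogonal matrix of order $Qq$. For a leaf $k$, let $H_k$ be the group of $q$ rows indexed by the position of $k$ in its block. Let $D_k(z)$ be the projection of $H_kz/(R\sqrt q)$ onto the ball of radius $3R$. Lemma 2 supplies $H$, features $\Psi:\mathcal Z\to\mathbb R^{d_0}$, and smooth decoders $\mathcal K_b$ with

$$
\mathcal K_b(x,\Psi(z))=\sum_{k\in b}\langle\phi_k(x),D_k(z)\rangle. \tag{4}
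$$

A sample is a triple $\zeta=(\kappa,U,z)$. Here $|\kappa|\le3$, the table $U$ has entries of norm at most $R^2$, and $z$ is either blank or a tuple $(z_1,\dots,z_Q)\in\mathcal Z^Q$. With $y=(y_0,y_1)\in\mathbb R^{2d_0}$, define

$$
\begin{aligned}
f(x,y;\zeta)&=c_1Q^{-2}\Big[F_{\rm pub}(Qx)+\kappa\mathcal T_U(Qx)+\kappa\sum_b\mathcal K_b(Qx,Qy_{b\bmod2})\Big],\\
g(x,y;\zeta)&=\tfrac12\|y\|^2-\psi(\|y\|)\langle y,Z(x)\rangle .
\end{aligned}\tag{5}
$$

For a blank sample, $Z=0$. Otherwise its two halves are

$$Z_a(x)=\frac{n}{n_0Q}\sum_{b\equiv a\ (\mathrm{mod}\ 2)}\vartheta_b(Qt)\Psi(z_b),\qquad n_0=\Big\lceil\frac n{c_2Q}\Big\rceil .$$

The cutoff $\vartheta_b$ equals $1$ within distance $2$ of $\mathcal J_b$ and vanishes beyond distance $Q$. Its $j$-th derivative is $O(Q^{-j})$ for $j\le3$.

**4) The Data:** Split the agents into teams $\mathsf A$ and $\mathsf B$ of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Their samples have $\kappa=m/|\mathsf A|$ and $\kappa=-m/|\mathsf B|$, respectively.

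*Tables.* Draw a mask table $\Xi$ with independent $\mathcal N(0,R^2/q)$ coordinates. Each sample of $\mathsf A$ receives $\Xi+h+\sigma G$, and each sample of $\mathsf B$ receives $\Xi+\sigma G$. Here $\sigma=1/(RQ\sqrt q)$.

*Strings.* Draw a mask $\xi_k\sim\mathcal N(0,R^4I_q)$ for each leaf. In each block, define the string means $X^{\mathsf A},X^{\mathsf B}\in\mathbb R^{Qq}$ by

$$H_kX^{\mathsf A}=\xi_k+R\sqrt q\,\mathbf c_{w_k},\qquad H_kX^{\mathsf B}=\xi_k .$$

Then do the following independently for each team and each coordinate $X$ of its means.

1. Let $Y$ be $X$ plus standard Laplace noise. Let $z^\circ$ be the unbiased random rounding of $Y$ to an adjacent integer.
2. Put $\theta=Y$ with probability $p=\gamma/\sqrt{QJ}$, and $\theta=z^\circ$ otherwise.
3. Give each of the first $n_0$ samples of each agent in the team the integer nearest to $\theta+\varsigma G$, where $\varsigma^2=1/(32J)$.

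The remaining samples are blank. A table outside its allowed range is replaced by zero, and a tuple of strings outside its range by a blank. Let $\mathbb P$ denote the resulting law.

### 4.2 Hardness Results

**1) Supporting Lemmas:** We assume the hypotheses of Theorem 1 below. They make $Q$ large and give $q\ge C\log^2(mnQ)$ with $C$ as large as needed.

**Lemma 1 (Landscape).** There are absolute constants $\lambda,c_0>0$ such that:

- a) If $\|\nabla F_W(x)\|\le c_0$, then $\|u_K-\mathbf c_{v_K}\|<1/10$.
- b) $F_W(0)-\inf F_W\le CQ^2$.
- c) If the entries of $U$ have norm at most $1$, then $|\mathcal T_U|\le CQ^2$, $\|\nabla\mathcal T_U\|\le CQ$ and $\|\nabla^2\mathcal T_U\|\le C$. The last two bounds also hold for $F_{\rm pub}$.

**Lemma 2 (Smooth decoding).** Put $\varrho(e)=\|e\|^2+\sqrt q\|e\|$ and $r=q\sqrt{Q/J}$. There exist $H,\Psi,\mathcal K_b$ satisfying (4), with $d_0\le C_RQq$, such that:

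- a) $\|\Psi(z)\|\le2$ and $\|\Psi(z)-\Psi(z')\|^2\le8\varrho(z-z')/r$.
- b) $|\mathcal K_b|$, $\|\nabla\mathcal K_b\|$ and the Lipschitz constant of $\nabla\mathcal K_b$ are at most $C_R$.
- c) $\mathcal K_b$ vanishes unless $t$ is within distance $1$ of $\mathcal J_b$.

**Lemma 3 (Validity).** The losses (5) satisfy Assumptions 1 and 2a with $\mu=1/2$ and $L=2$. With $\mathbb P$-probability at least $0.95$, Assumption 2b holds with $\Delta=1$, and $\|\nabla\ell(x)\|\le\alpha$ implies $\|\nabla F_W(Qx)\|\le c_0$.

**Lemma 4 (Bounded information).** For every $(\varepsilon,\delta)$-private protocol $\Pi$ there is a protocol $\tilde\Pi$ between the two teams with the following properties. In $\tilde\Pi$ each team may raise a flag, which it announces at the end.

- a) $\Pi$ and $\tilde\Pi$ can be coupled to agree unless a flag is raised.
- b) Under $\mathbb P$, a flag is raised with probability at most $0.05$.
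- c) Under every law of the data, $I(\text{data};\tilde\Pi)\le\mathcal B:=C_R(mnQ)^2q$.

**2) Main Theorem:**

**Theorem 1 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $m\ge2$, $0<\varepsilon\le1$, $0<\alpha\le c$, and

$$d\ge C\log^3(mn/\alpha),\qquad \delta\le \frac{c\,\varepsilon^2\alpha^2}{m^2n^2d}.$$

There are losses satisfying Assumptions 1 and 2a, with $(\mu,L,\Delta)=(\frac12,2,1)$ and $d_y\le Cd/\alpha$, for which every $(\varepsilon,\delta)$-private, $\alpha$-accurate protocol has

$$
n+\frac1\alpha\ \ge\ \frac{c\sqrt d}{\sqrt m\,\varepsilon\,\alpha^{7/4}\log^{5/4}(1/\alpha)} .
$$

**Remark 1.** Short integer vectors are sparse, so they cannot align with a random subspace. This lets one smooth function decode $Q$ keys from features that tolerate about $q\sqrt Q$ disagreements between samples. The privacy cost of releasing the string is proportional to that number of disagreements. The factor $\sqrt Q$ in this cost becomes the extra $\alpha^{-1/4}$ in $n$.

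### 4.3 Proof of the Lower Bound

For a parameter $a$, let $\mathcal I_a=\sum_\pi\|\nabla_a\mathbb P(\pi)\|^2/\mathbb P(\pi)$ be the trace of the Fisher information of the transcript. For a leaf $k$, let $\Gamma_k=(W,\Xi,(\xi_l)_{l\ne k})$. We bound $\sum_kI(\xi_k;\Pi\mid\Gamma_k)$ from above and below.

*Step 1) Privacy Limits the Information about $\theta$:* Condition on $W$, $\Xi$ and the vector $\theta$ of both teams. The samples are then independent. Let $G\in\mathbb R^{Q^2q}$ be the noise in the strings of one sample. Put $\Lambda=\mathbb P(\pi\mid G)/\mathbb P(\pi)$, and let $\bar\Lambda$ be its truncation to $[e^{-\varepsilon},e^\varepsilon]$. Privacy gives $\sum_\pi\mathbb P(\pi)|\Lambda-\bar\Lambda|\le2\delta$ for every $G$. Write

$$\mathbb E[G\mid\pi]=\mathbb E_G[G(\bar\Lambda-1)]+\mathbb E_G[G(\Lambda-\bar\Lambda)].$$

The first term has norm at most $2\varepsilon$. Since $\mathbb E_G|\Lambda-\bar\Lambda|\le2$, Cauchy–Schwarz bounds the squared norm of the second by $2\mathbb E_G[\|G\|^2|\Lambda-\bar\Lambda|]$. Hence

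$$\mathbb E\|\mathbb E[G\mid\Pi]\|^2\le8\varepsilon^2+8\delta Q^2q\le16\varepsilon^2 .$$

Let $G_i$ be the sum of the $n_0$ such vectors of agent $i$. The score for a team's part of $\theta$ is $\varsigma^{-1}\sum_i\mathbb E[G_i\mid\Pi]$, summed over the team. Agents remain independent given $\Pi$, so the cross terms have mean $\mathbb E\langle G_i,G_{i'}\rangle=0$. Therefore

$$\mathcal I_\theta\le16\,mn_0^2\varepsilon^2/\varsigma^2. \tag{6}$$

*Step 2) Information about the Masks:* Consider one coordinate, with its variables $X,Y,\theta$ and with $X$ fixed. For smooth $\varphi$, the Poincaré inequality for the Laplace law gives $\operatorname{Var}\varphi(Y)\le4\mathbb E\varphi'(Y)^2$. Since $|\theta-Y|\le1$, we also have

$$\mathbb E(\varphi(\theta)-\varphi(Y))^2\le\mathbb E\int_{Y-1}^{Y+1}\varphi'^2\le2e\,\mathbb E\varphi'(Y)^2 .$$

Because $\theta=Y$ with probability $p$, it follows that

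$$\operatorname{Var}\varphi(\theta)\le(C/p)\,\mathbb E\varphi'(\theta)^2. \tag{7}$$

Now condition on $W$, $\Xi$ and the string means. Take $\varphi=\sqrt{\mathbb P(\pi\mid\theta)}$, and let $\varphi_0$ be its average over this one coordinate. Then

$$\partial_X\mathbb E\varphi^2=\mathbb E[\operatorname{sign}(Y-X)(\varphi^2-\varphi_0^2)].$$

By Cauchy–Schwarz, $(\partial_X\mathbb E\varphi^2)^2\le4\,\mathbb E\varphi^2\cdot\mathbb E(\varphi-\varphi_0)^2$. Applying (7) and summing over coordinates and transcripts gives $\mathcal I_X\le(C/p)\mathbb E\mathcal I_\theta$.

The masks enter each team's means through an orthogonal map, so $\sum_k\mathcal I_{\xi_k}\le2\mathcal I_X$. The Gaussian logarithmic Sobolev inequality gives $I(\xi_k;\Pi\mid\Gamma_k)\le\frac12R^4\mathbb E\mathcal I_{\xi_k}$. Together with (6),

$$\sum_{\text{leaves}}I(\xi_k;\Pi\mid\Gamma_k)\le C_R\,J\,mn_0^2\varepsilon^2/p. \tag{8}$$

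*Step 3) One Broken Key Hides the End of the Path:* Fix a leaf $k$. Let $\mathbb P'$ be the law in which team $\mathsf B$ uses an independent copy $\xi_k'$ in place of $\xi_k$. Let $\mathcal E$ be the event that $\tilde\Pi$ raises no flag and $\|u_K(Q\hat x)-\mathbf c_{v_K}\|<1/10$. We claim that

$$\mathbb P'(\mathcal E)\le N^{-1/4}. \tag{9}$$

Split $h=h^-+h^+$, where $h^+$ contains the nodes $l\ge k$. Condition on $W$ and all masks. Let $P_{s,s'}$ be the law of $\tilde\Pi$ when the table means of the two teams are $\Xi+h^-+sh^+$ and $\Xi+s'h^+$. Thus $\mathbb P'$ corresponds to $P_{1,0}$.

These laws factor as $P_{s,s'}(\pi)=\mathsf a_s(\pi)\mathsf b_{s'}(\pi)$. Let $\mathsf H^2(P,P')=1-\sum\sqrt{PP'}$. Summing the inequality

$$\sqrt{\mathsf a_0\mathsf a_1}(\mathsf b_0+\mathsf b_1)\ge2\sqrt{\mathsf a_0\mathsf a_1\mathsf b_0\mathsf b_1}$$

over transcripts gives, as in [15],

$$\mathsf H^2(P_{1,0},P_{0,0})\le2\mathsf H^2(P_{1,1},P_{0,0}).$$

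Let $V_s$ be the table means and string means of both teams under $P_{s,s}$. Let $\mathcal I_{l,o}(V_s)$ be the Fisher information for shifting both teams' table entry at node $l$ and location $o$. The score for shifting the whole table is $\sqrt{mn}\,\sigma^{-1}\mathbb E[\bar G\mid\tilde\Pi]$, where $\bar G$ is the normalized sum of all table noises. A law with mean $a$ has divergence at least $\|a\|^2/2$ from the standard Gaussian. So Lemma 4c gives, for every $V_s$,

$$\sum_{l,o}\mathcal I_{l,o}(V_s)\le\mathcal I_{\max}:=2mn\mathcal B/\sigma^2 .$$

Let $o_l$ be the true location of node $l$. Integrating along $s\mapsto P_{s,s}$ and using $\|h_l\|^2\le3$, we get

$$
\begin{aligned}
\mathbb E\,\mathsf H^2(P_{1,1},P_{0,0})&\le K\int_0^1\sum_{l\ge k}\mathbb E\,\mathcal I_{l,o_l}(V_s)\,ds\\
&\le K^2\mathcal I_{\max}\sup_{s,\,l\ge k}\mathbb E\max_o\Pr(o_l=o\mid V_s).
\end{aligned}
$$

It remains to bound the probability of guessing $o_l$. This requires guessing $v_l$ if $l>k$, and $w_k$ if $l=k$. Reveal the rest of $W$, which determines $h^-$. What remains is Gaussian:

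- The address $v_l$ affects only three entries of $\Xi+sh^+$.
- The key $w_k$ affects one such entry and the vector $\xi_k+R\sqrt q\,\mathbf c_{w_k}$. Under $\mathbb P'$, the mask $\xi_k$ appears nowhere else.

In both cases, each of the $N$ candidates shifts a common Gaussian law by a vector of squared standardized length at most $5q/R^2$. Its likelihood ratio therefore has second moment at most $e^{5q/R^2}$. By Cauchy–Schwarz, any guess succeeds with probability at most $(e^{5q/R^2}/N)^{1/2}\le N^{-1/3}$.

Under $P_{0,0}$ the data are independent of $v_K$, so $\mathcal E$ has probability at most $1/N$. For any event, $P(\mathcal E)\le2P'(\mathcal E)+4\mathsf H^2(P,P')$. Hence

$$\mathbb P'(\mathcal E)\le2/N+8K^2\mathcal I_{\max}N^{-1/3}.$$

The factor $K^2\mathcal I_{\max}$ is polynomial in $mnQq$, which proves (9).

*Step 4) Each Key Costs Order $q$ Nats:* Fix $\Gamma_k$ and an unflagged transcript $\pi$. Its probability is $\mathsf a(\xi_k)\mathsf b(\xi_k')$, where $\xi_k'=\xi_k$ under $\mathbb P$. Let $\nu$ be the posterior of $\xi_k$ under $\mathbb P$, and let $\mathsf D$ be its divergence from the prior. Then

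$$\mathsf D=\mathbb E_\nu\log(\mathsf{ab})-\log\mathbb E[\mathsf{ab}].$$

Jensen's inequality gives $\log\mathbb E\mathsf a\ge\mathbb E_\nu\log\mathsf a-\mathsf D$, and likewise for $\mathsf b$. Combining the three relations,

$$\log\frac{\mathbb P(\pi\mid\Gamma_k)}{\mathbb P'(\pi\mid\Gamma_k)}=\log\frac{\mathbb E[\mathsf{ab}]}{\mathbb E\mathsf a\,\mathbb E\mathsf b}\le\mathsf D .$$

Average over $\mathcal E$ and apply the log-sum inequality. By Lemma 4a, $\nu$ is the posterior given $\Pi$ and the single bit that no flag was raised. Therefore

$$\mathbb P(\mathcal E)\log\frac{\mathbb P(\mathcal E)}{\mathbb P'(\mathcal E)}\le I(\xi_k;\Pi\mid\Gamma_k)+\log2 .$$

Lemmas 1, 3 and 4 give $\mathbb P(\mathcal E)\ge\frac23\cdot0.95-0.05>\frac12$. By (9), $I(\xi_k;\Pi\mid\Gamma_k)\ge cq$ for every leaf.

*Step 5) Main Proof of Theorem 1:* Sum over the $Q^2$ leaves and compare with (8). Since $R$ and $\gamma$ are fixed,

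$$mn_0^2\varepsilon^2\ge c\,pQ^2q/J\ge c'\,d\,Q^{3/2}J^{-5/2}.$$

Now $Q=\Theta(1/\alpha)$, $J=\Theta(\log(1/\alpha))$ and $n_0\le1+C\alpha n$. Substituting these proves the theorem. ∎

## 5 The TILT Algorithm

### 5.1 Algorithm Description

Notation in this section is independent of Section 4. Constants may depend on $\mu,L,\Delta$.

Each agent keeps a private *tilt* $\theta=(\theta_x,\theta_y,\theta_v)\in\mathbb R^{d+2d_y}$. Define $\omega_i(x,\theta)=(x,y,v)$ by

$$\nabla_yg_i(x,y)=\theta_v,\qquad\nabla^2_{yy}g_i(x,y)\,v=\nabla_yf_i(x,y)+\theta_y. \tag{10}$$

Put $\ell_i(x,\theta)=f_i(x,y)+\langle\theta_x,x\rangle+\langle\theta_y,y\rangle$. At $\theta=0$ this is the agent's term in (1).

A tilde denotes Gaussian smoothing in $x$, so that $\tilde\ell_i(x,\theta)=\mathbb E\,\ell_i(x+\tau G,\theta)$. Let $\mathbf J_i$ be the Jacobian of $\tilde\omega_i$ in $x$. For small constants $c,c'$, set

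$$T=\lceil4\Delta/(c\alpha^2)\rceil+1,\qquad E=\lceil1/\alpha\rceil,\qquad\Lambda=\log(30mT/\delta),$$

$$\tau=c\alpha/\sqrt d,\qquad s=\tau\sqrt{m/\Lambda},\qquad\eta=c'\sqrt{\alpha/m}.$$

**Algorithm 1 (TILT).** Start at $x_0=0$. For $t=0,\dots,T-1$:

- *Step 1 (Local release):* If $E$ divides $t$, agent $i$ starts a new epoch by setting $\theta_{i,t}=0$. It draws $\nu_{i,t}\sim\mathcal N(0,s^2I_d)$ and releases $M_{i,t}=\nabla_x\tilde\ell_i(x_t,\theta_{i,t})+\nu_{i,t}$.
- *Step 2 (Noise feedback):* It sets $\theta_{i,t+1}=\theta_{i,t}+\eta\,\mathbf J_i(x_t,\theta_{i,t})\nu_{i,t}$.
- *Step 3 (Consensus update):* The agents compute the average $\bar M_t$ along a spanning tree. If $\|\bar M_t\|\le\alpha/2$, they output $x_t$. Otherwise they set $x_{t+1}=x_t-c\alpha\bar M_t/\|\bar M_t\|$.

Step 2 is the new ingredient. On a fixed transcript, the tilts computed from two neighboring datasets move so as to cancel the difference between those datasets.

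Local computations are treated as exact, as Definition 1 allows. Rounding the releases to finite precision is post-processing and does not affect privacy.

### 5.2 Convergence and Privacy Results of TILT

**1) Supporting Lemma:** We drop the index $i$ and use primes for a local dataset that differs in one sample.

**Lemma 5.** Let $\|\theta\|,\|\theta'\|\le1$ and $r=\|\theta'-\theta\|+1/n$.

- a) On this range of tilts, $\omega$ and $\nabla_x\ell$ are $C$-Lipschitz in $(x,\theta)$. In particular, $\|\mathbf J\|\le C$.
- b) $\|\mathbf J'(x,\theta')-\mathbf J(x,\theta)\|_F\le Cr/\tau$.
- c) There is a map $u(x)$, depending only on the two datasets, that is bounded by $C/n$, is $(C/n)$-Lipschitz, and satisfies

$$\big\|\nabla\tilde\ell'(x,\theta')-\nabla\tilde\ell(x,\theta)-\mathbf J'(x,\theta')^\top(\theta'-\theta+u(x))\big\|\le\frac{C(\|\theta\|+\tau\sqrt d)}n+\frac{Cr^2}\tau .$$

**2) Main Theorem of TILT:**

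**Theorem 2.** Let Assumptions 1 and 2a hold, and let $\alpha,\varepsilon\in(0,1]$ and $\delta\in(0,1/3]$. There is a constant $C_0$ such that, if

$$n\ge C_0\Big(1+\frac{\sqrt d\,\Lambda}{m^{1/4}\varepsilon\,\alpha^{7/4}}\Big),$$

then TILT is $(\varepsilon,\delta)$-private. Under Assumption 2b, it outputs a point with $\|\nabla\ell\|\le\alpha$ with probability at least $1-\delta$.

**Corollary 3.** Fix $m\ge2$. In the parameter range of Theorem 1, the optimal number of samples per agent is

$$\widetilde\Theta\big(\sqrt d\,\varepsilon^{-1}\alpha^{-7/4}\big),$$

up to logarithms in $1/\alpha$ and $1/\delta$. Equivalently, the optimal hypergradient norm is $\widetilde\Theta\big((\sqrt d/(n\varepsilon))^{4/7}\big)$.

**Remark 2.** Single-level problems admit the faster rate $(\sqrt d/(n\varepsilon))^{2/3}$ in the same model [5].

### 5.3 Proof of the Convergence and Privacy Results

We use the following tail bound [23]. Suppose a vector martingale has conditionally Gaussian increments whose conditional mean squared norms sum to at most $V$. Then its norm stays below $\sqrt{2V\Lambda}$, except with probability $2e^{-\Lambda}$. We apply it at most $4mT$ times for each claim, so each claim fails with probability at most $\delta$.

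*Step 1) Accuracy:* The tail bound shows that each averaged noise vector has norm at most $\sqrt2c\alpha$. Stop a tilt when its norm first exceeds $1$. Within an epoch its total variance is at most $CE\eta^2s^2d$. So $\|\theta_{i,t}\|\le Cc'c\alpha\le c\alpha$.

By Lemma 5a, $\|\bar M_t-\nabla\ell(x_t)\|\le Cc\alpha\le\alpha/8$. Any output is therefore $\alpha$-stationary. Every step that does not stop lowers $\ell$ by at least $c\alpha^2/4$, so the algorithm stops within $T$ steps.

*Step 2) Contraction of the Dataset Difference:* Run the algorithm on one dataset. Let $\theta'_t$ be the tilt that the neighboring dataset would compute from the same releases. Put

$$e_t=\nabla\tilde\ell'(x_t,\theta_t')-\nabla\tilde\ell(x_t,\theta_t),\qquad w_t=\theta'_t-\theta_t+u(x_t).$$

The neighbor explains the release by the noise $\nu_t-e_t$. Within an epoch,

$$w_{t+1}=\hat w_t+N_t+u(x_{t+1})-u(x_t),$$

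where $\hat w_t=w_t-\eta\mathbf J'_te_t$ and $N_t=\eta(\mathbf J'_t-\mathbf J_t)\nu_t$.

Fix a large constant $A$, then take $c'$ small and $C_0$ large. Stop when $\|w_t\|>A/n$ or $\|\theta_t\|>\alpha$. Before that time, Lemma 5 applies with $r\le2A/n$. It gives $e_t=\mathbf J_t'^\top w_t+o_t$ with

$$\|o_t\|\le C\alpha/n+CA^2/(n^2\tau).$$

The choice of $\eta$ and the condition on $n$ imply $2\eta\|o_t\|^2\le\alpha/n^2$ and $\eta\|\mathbf J'_t\|^2\le1/2$. Hence

$$
\|\hat w_t\|^2=\|w_t\|^2-2\eta\langle e_t-o_t,e_t\rangle+\eta^2\|\mathbf J'_te_t\|^2\le\|w_t\|^2-\eta\|e_t\|^2+\alpha/n^2. \tag{11}
$$

*Step 3) Potential Function:* By Lemma 5b, $N_t$ has conditional mean squared norm at most $Cc'^2A^2\alpha/(\Lambda n^2)$. The tail bound therefore gives $\|N_t\|^2\le\alpha/n^2$. It also bounds every partial sum of $2\langle\hat w_t,N_t\rangle$ within an epoch by $1/n^2$.

The change in $u$ has norm at most $C\alpha/n$, so it adds at most $CA\alpha/n^2$ to the squared norm in each step. Each epoch starts with $\|w_t\|\le C/n$. Summing (11) from the start of the epoch gives

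$$\|w_{t+1}\|^2+\eta\sum_{j\le t}\|e_j\|^2\le CA/n^2\le A^2/n^2, \tag{12}$$

where $C$ does not depend on $A$. Together with the bound on $\theta_t$ from Step 1, this shows that the stopping time is never reached.

*Step 4) Main Proof of Theorem 2:* There are $O(1/\alpha)$ epochs, so (12) gives

$$\sum_t\frac{\|e_t\|^2}{s^2}\le V:=\frac{C\,d\Lambda}{\sqrt m\,n^2\alpha^{7/2}}.$$

The other agents' factors cancel in the likelihood ratio of the transcript. Its logarithm is therefore

$$\sum_t\frac{\|e_t\|^2-2\langle e_t,\nu_t\rangle}{2s^2}.$$

Apply the tail bound to the linear part, stopped before its variance exceeds $V$. Except with probability $\delta$, the logarithm is at most $V/2+\sqrt{2V\Lambda}\le\varepsilon$. This implies $(\varepsilon,\delta)$-privacy. ∎

## 6 Conclusion

On any fixed network of at least two agents, private nonconvex–strongly-convex bilevel learning needs $\widetilde\Theta(\sqrt d\,\varepsilon^{-1}\alpha^{-7/4})$ samples per agent. No amount of computation or communication recovers the single-level rate.

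Several questions remain open. These include the factor $m^{1/4}$ between our bounds, the dependence on the inner condition number, and the optimal rate with a trusted curator or secure aggregation. Theorem 1 does not cover those last two models.

## Appendix A: Proofs

### Proof of Lemma 1

*Depths.* The transfers cancel, so $\sum_ka_k'=2$ before the last quarter of $I_K$. In the first three quarters of $I_k$, we have $a_k'=2$ and all other depths are constant. There, $a_k\ge s_{k-1}\ge s_k/2$ if $k\ge1$. In the last quarter, $a_l'\le0$ for $l\notin\{k,k+1\}$.

We have $a_k\ge0$ for $k\ge1$. This needs checking only in the last quarter of $I_k$ when $k^+=k+1$. It follows from $b_k(\infty)-b_k\le2s_k(1-\chi_k^{(4)})$ and $b_k(\infty)\ge6s_k$.

All depth handed to $k$ comes from the copy of $S_j$ that contains it, where $j$ is its level. Hence $a_k=O(s_k^2)$. Every step function in $a_k$ has width comparable to $s_k$, so $a_k'=O(s_k)$ and $a_k''=O(1)$.

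Call node $k$ *live* from the third quarter of $I_{k-1}$ until both $I_{k^+-1}$ and the first quarter of $I_{k+1}$ have ended. Node $0$ is live from $-\infty$, and node $K$ stays live. A node occurs in the depth and link terms of (2) only while it is live. Two live nodes never share a register. While a leaf $k$ is live, $\eta_k=1$ and no other leaf contributes.

*Parts b) and c).* We have $F_W(0)=0$, $\sum_ka_k\le CQ^2$, and pointer terms of size $O(Q)$. Also $F_W\ge-t$ for $t\le0$. This gives b).

Different locations of a node have disjoint supports. So a live node contributes $O(s_k^2)$, $O(s_k)$ and $O(1)$ to the value, gradient and Hessian of $\mathcal T_U$. At most two nodes per level are live, so the first two bounds sum geometrically. All but at most four live nodes depend only on their own registers, and their Hessians form a block-diagonal matrix. The same reasoning applies to $F_{\rm pub}$.

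*Part a).* Choose $\lambda$ so that the pointer terms contribute at most $1/4$ to $|\partial_tF_W|$. Suppose $\|\nabla F_W\|\le c_0$, with $c_0$ small.

Move the register of a live node $k$ at unit speed straight toward its codeword. Every term of (2) is nonincreasing along this motion, so each has derivative at most $c_0$ in absolute value. The $\Upsilon$ term has derivative at most $-1/3$ when $\|u_k\|\ge2$. Hence $\|u_k\|<2$, and $\Theta(u_k,\mathbf c_{v_k})$ increases at rate $\|u_k-\mathbf c_{v_k}\|/s_k$.

The same argument applies to $u_*$ when a leaf $k$ is live. It gives $\|u_*-\mathbf c_{w_k}\|\le c_0/\lambda$, so the key factor equals $1$. There are now three cases.

- *$t$ is in the first three quarters of $I_k$, or $t<0$ and $k=0$.* Then $\partial_tF_W$ is within $1/4$ of $1-2B_k$, so $B_k\in[\frac14,\frac34]$. This is impossible for $k=0$. For $k\ge1$, the term $a_kB_k$ then changes at rate $a_k|\beta'|/s_k\ge c>c_0$, a contradiction.
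- *$t$ is in the last quarter of $I_k$ with $k<K$.* Here $\rho_k=1$. If $B_k=B_{k+1}=0$, then $\partial_tF_W\ge3/4$. Otherwise one of $\tilde B_k,\tilde B_{k+1}$ equals $1$. Its pointer forces the other register within $2c_0/\lambda$ of its codeword, and the reverse pointer then does the same. Thus $B_k=B_{k+1}=1$ and $\partial_tF_W\le1-\sum_la_l'+\frac14=-\frac34$. Both alternatives are contradictions.
- *$t$ is in or after the last quarter of $I_K$.* Then $\partial_tF_W=1-a_K'B_K$, so $B_K>0$. This is the claim. ∎

### Proof of Lemma 2

Draw $H$ uniformly from the orthogonal group. For fixed $e$, concentration on the sphere gives

$$\Pr\big(\|H_ke\|>\|e\|(\sqrt q+a)/\sqrt{Qq}\big)\le2\exp(-ca^2).$$

An integer vector with $\|e\|^2=j$ has $\|e\|_1\le j$. There are at most $2^j\binom{Qq+j}{j}\le\exp(C(jJ+q))$ such vectors. Take $a^2=C'(jJ+q)$ and a union bound over $j\ge1$ and the $Q$ row groups. Some $H$ then satisfies $\|H_ke\|\le C\sqrt{J/(Qq)}\,\varrho(e)$ for all integer $e$. Consequently,

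$$\|D_k(z)-D_k(z')\|\le C_R\min\{1,\varrho(z-z')/r\}.$$

The kernel $\exp(-\varrho(z-z')/r)$ is a product of Gaussian and Laplace kernels. It is therefore the Gram matrix of a set of unit vectors. Since $\log|\mathcal Z|\le C_RQq$, the Johnson–Lindenstrauss lemma maps these vectors into dimension $d_0\le C_RQq$ while preserving norms and distances within a factor of two. The images $\Psi(z)$ satisfy a), and also

$$\|D_k(z)-D_k(z')\|\le C_R\|\Psi(z)-\Psi(z')\|^2. \tag{13}$$

We use the dimension-free Whitney extension theorem [20]. Suppose values $\varphi(a)$ and vectors $\mathbf g(a)$ are given on a subset of a Hilbert space, with

$$|\varphi(a)-\varphi(a')-\langle\mathbf g(a'),a-a'\rangle|\le M\|a-a'\|^2,\qquad\|\mathbf g(a)-\mathbf g(a')\|\le M\|a-a'\|.$$

Then they are the values and gradients of a function on the whole space whose gradient is $CM$-Lipschitz.

On $\mathbb R^d\times\Psi(\mathcal Z)$, prescribe the right side of (4), its $x$-gradient, and a zero $y$-gradient. At most two $\phi_k$ are nonzero at any point, and they are bounded together with two derivatives. So (13) gives both conditions with $M=C_R$.

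The extension and its gradient are bounded on $\|y\|\le3$. Multiply it by $\psi(\|y\|)$ and by a cutoff in $t$ that equals $1$ on $\mathcal J_b$ and vanishes at distance $1$. This preserves (4) and gives b) and c). ∎

### Proof of Lemma 3

The map $Z$ and its first three derivatives are $O(c_2)$. For small $c_2$, Assumption 1 therefore holds, and $y_i^*(x)$ is the average of $Z(x)$ over the samples of agent $i$. Lemmas 1c and 2b give Assumption 2a for small $c_1$.

Let $\bar\Psi_{i,b}$ be the average of $\Psi(z_b)$ over the first $n_0$ samples of agent $i$. Near the support of the $b$-th decoder, $Qy^*_{i,\,b\bmod2}=\bar\Psi_{i,b}$. So if no sample is replaced, then $\ell(x)=c_1Q^{-2}\hat F(Qx)$, where

$$\hat F=F_{\rm pub}+\mathcal T_{\bar U^{\mathsf A}-\bar U^{\mathsf B}}+\frac1m\sum_i\kappa_i\sum_b\mathcal K_b(\cdot,\bar\Psi_{i,b}).$$

Here $\bar U^{\mathsf A},\bar U^{\mathsf B}$ are the team averages of the tables.

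The following events hold together with probability at least $0.95$.

1. All entries of $\Xi$ have norm at most $CR$, and all table noise entries have norm at most $C/(RQ)$. This is Gaussian concentration with a union bound over $\exp(O(q))$ entries.
2. For every leaf and team, $\|\xi_k\|\le2R^2\sqrt q$ and $\|H_k(z^\circ-X)\|\le C\sqrt q$. Given $Y$, the rounding errors are independent, centered and bounded. The Laplace part concentrates by the Poincaré inequality. Each failure probability is at most $C\exp(-c\sqrt q)$.
3. Every block string $z$ satisfies $\|z-z^\circ\|^2\le CpQq=C\gamma r$. Given $Y$, its coordinates are independent. When $\theta=z^\circ$, a coordinate is rounded differently only if $|G|\ge1/(2\varsigma)$, so each coordinate has $\mathbb E\exp((z-z^\circ)^2)\le1+Cp$. Markov's inequality gives failure probability at most $\exp(-pQq)\le\exp(-q)$.

On these events, no sample is replaced and

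$$\|D_k(z^{\circ,\mathsf A})-D_k(z^{\circ,\mathsf B})-\mathbf c_{w_k}\|\le C/R.$$

Since $\gamma r\ge q$, Lemma 2a also places $\bar\Psi_{i,b}$ within $C\sqrt\gamma$ of its team's $\Psi(z^\circ)$. At most two decoders are nonzero at any point. Comparing with (3) gives

$$\sup\|\nabla\hat F-\nabla F_W\|\le C/R+C_R\sqrt\gamma\le c_0/2,\qquad\sup|\hat F-F_W|\le CQ^2 .$$

Since $\alpha Q/c_1\le c_0/2$, the first bound proves the claim about gradients. The second bound and Lemma 1b give Assumption 2b for small $c_1$. ∎

### Proof of Lemma 4

*Step 1) Max-Information:* We show that, with probability at least $0.98$,

$$\log\frac{\mathbb P(\Pi\mid\text{data})}{\mathbb P(\Pi)}\le B_*:=C_R(mnQ)^2q. \tag{14}$$

Condition on $W$ and all strings. These take $\exp(O(B_*))$ values, so with probability $0.99$ removing the conditioning raises the logarithm by only $O(B_*)$.

After subtracting $h$ and rescaling, the $M=mn$ tables before replacement are $U_j=\xi+\sigma'G_j$. Here $\sigma'=1/(R^2Q)$, and $\xi$ is standard Gaussian of dimension $D=\exp(O(q))$.

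Start from the joint law of $(\xi,U,\Pi)$ and run Gibbs sweeps with $\Pi$ fixed. A sweep resamples each $U_j$ and then $\xi$, and it preserves the joint law. The update of $\xi$ does not depend on $\Pi$. Relative to the chain that ignores $\Pi$, the update of $U_j$ has density

$$\mathbb P(\Pi\mid U)/\mathbb P(\Pi\mid U_{-j},\xi).$$

By privacy, this ratio exceeds $2e^\varepsilon<6$ with probability at most $2\delta$.

In the chain that ignores $\Pi$, the vector $\xi$ is a Gaussian autoregression with coefficient $M/(M+\sigma'^2)$. After $T=C_RMQ^2q$ sweeps, its correlation with the start is below $D^{-2}$. Its transition density is then at most twice the standard Gaussian density, provided both endpoints have squared norm at most $2D$.

Resample the tables once more. Outside an event of probability $2\delta M(T+1)+2\exp(-cD)\le0.005$, the law of $(\Pi,U)$ is thus at most $2\cdot6^{M(T+1)}$ times the product of its marginals. Under that product, the likelihood ratio exceeds $a$ with probability at most $1/a$. This proves (14).

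*Step 2) Truncation:* Let $p_t$ be the speaker's law for message $t$, and let $\bar p_t=\mathbb P(\cdot\mid\pi_{<t})$. Each team tracks the product $\Lambda$ of $p_t/\bar p_t$ over its own messages. If a drawn message would make $\log\Lambda>B_*+10$, the team discards it and raises its flag. From that message on, it samples from $\bar p_t$. This defines $\tilde\Pi$ and gives a).

In the original protocol, given the data, each $1/\Lambda$ is a nonnegative supermartingale, and so is their product. With probability at least $0.97$, neither $\Lambda$ ever falls below $1/100$, and their product does not fall by a factor of $100$ after the first threshold crossing. In that case a crossing contradicts (14). This gives b).

For c), fix the data. Let $\lambda_t$ be the conditional probability that the speaker raises its flag at turn $t$. Compare $\tilde\Pi$, including the flag times, with a reference process that always samples from $\bar p_t$ and raises flags independently with probabilities $\lambda_t$. Each team contributes at most

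$$B_*+10+\sum_t\log\frac1{1-\lambda_t}$$

to the log-likelihood ratio, where the sum runs over its turns strictly before its flag. Since $(1-\lambda)\log\frac1{1-\lambda}\le\lambda$, the sum has expectation at most $1$.

The messages of the reference process have law $\mathbb P$, whatever the data. Adding the two announced flag bits gives $I(\text{data};\tilde\Pi)\le2B_*+24$. ∎

### Proof of Lemma 5

Strong convexity and (10) show that $v$ is bounded and that $y,v$ are Lipschitz in $(x,\theta)$. The tilted $y$ lies within $1/\mu$ of $y^*(x)$, so all sample gradients are bounded there. Changing one sample and the tilt therefore perturbs both equations in (10) by $O(r)$. Hence

$$\sup_x\|\omega'(x,\theta')-\omega(x,\theta)\|\le Cr. \tag{15}$$

Put $\mathcal L(\omega)=f_i(x,y)-\langle v,\nabla_yg_i(x,y)\rangle$. Then $\ell(x,\theta)=\mathcal L(\omega)+\langle\theta,\omega\rangle$ at $\omega=\omega(x,\theta)$, and (10) says that this expression is stationary in $(y,v)$. So $\nabla_x\ell=\nabla_x\mathcal L(\omega)+\theta_x$. Since $\nabla\mathcal L$ is Lipschitz where $v$ is bounded, a) follows.

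For a bounded vector function $\varphi$, the Jacobian of $\tilde\varphi$ is $\tau^{-1}\mathbb E[\varphi(x+\tau G)G^\top]$. By Bessel's inequality, its Frobenius norm is at most $\sup\|\varphi\|/\tau$. With (15), this gives b).

By stationarity at $\omega'$ and (15), we have, uniformly in $x$,

$$\ell'(x,\theta')-\ell(x,\theta)=\langle\theta'-\theta,\omega(x,\theta)\rangle+(\mathcal L'-\mathcal L)(\omega(x,\theta))+O(r^2).$$

Define $u(x)=\nabla(\mathcal L'-\mathcal L)(\omega(x,0))$. It is bounded by $C/n$ and is $(C/n)$-Lipschitz. Now smooth the last display and differentiate it.

- The first term gives $\mathbf J^\top(\theta'-\theta)$.
- The second gives $\mathbf J^\top u(x)$, with error at most $C(\|\theta\|+\tau\sqrt d)/n$.
- The remainder contributes at most $Cr^2/\tau$, by the Bessel bound.

By b), replacing $\mathbf J$ with $\mathbf J'$ costs a further $Cr^2/\tau$. This proves c). ∎
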